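# Interview Hoarding: Cutoff Rules and Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a residency match, interviews determine who can be ranked by whom. Manjunath and Morrill showed that, in a one-to-one market with one round of uninformative interviews, raising doctors' interview capacities benefits no doctor who was already matched. We extend this to any number of rounds, to hospitals with several positions, and to interviews that can reveal a pair to be incompatible. We assume that each round yields the optimal stable matching for a fixed side and that agents select partners by *cutoff rules*. We also prove a counterpart for hospitals and characterize the doctors who can gain. Among substitutable, consistent interview rules that accept any lone partner, only cutoff rules guarantee the comparisons for both sides. For one uninformative round with homogeneous initial capacities, we find the exact worst-case proportions of doctors who gain and of matches that are lost. In a one-to-one market where everyone has capacity $l$, one extra interview for one doctor can destroy a fraction of the matches arbitrarily close to $(l-1)/(2l-1)$. This constant is best possible.

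## 1 Introduction

The National Resident Matching Program (NRMP) assigns doctors to hospitals with a version of the Deferred Acceptance (DA) algorithm of Gale and Shapley (1962). Participants generally rank only those they have interviewed with, so the allocation of interviews shapes the outcome. When interviews moved online in 2020, it became much cheaper for doctors to accept them.

Manjunath and Morrill (2023) identified a cost of this change, which they named interview hoarding. In their model, a stable many-to-many matching allocates interviews, and DA then produces a one-to-one matching. They prove that when doctors' interview capacities rise, a doctor gains only if she was unmatched and had declined a hospital with which she blocked the original matching.

Their theorem raises two questions. Which features of the model does it need? And how large can the gains and losses be?

We show that the essential feature is that agents never pass over a better partner in favor of a worse one. Capacities are one example of such a *cutoff rule*. Time budgets and simple cost-benefit rules are others. Under cutoff rules, a stable round of interviews amounts to a truncation of every preference list, and an ordering of truncations passes from each round to the next.

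Theorem 1 uses this to treat any number of rounds, hospitals with several positions, and interviews that expose incompatible pairs without reordering the other partners. It also draws two further conclusions. A hospital can be hurt only by filling fewer positions. A doctor who gains could have done at least as well by changing only her own behavior.

Theorem 2 is a converse. Take any substitutable, consistent rule that accepts lone partners and is not a cutoff rule. A single agent using it overturns the comparison for one of the two sides in some market.

We answer the second question for one uninformative round, when hospitals have $l$ interviews per position and doctors start with capacity $k$. Theorems 3 and 4 give sharp constants for all values of the parameters. For instance, when $k=l=25$, letting one doctor accept a twenty-sixth invitation can eliminate nearly $24/49$ of all matches. This can happen even when every doctor initially has her first choice. These are worst-case results, and the markets that approach the bounds use incomplete preference lists.

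### 1.1 Related Literature

The closest work is Manjunath and Morrill (2023), who build on the two-phase model of Echenique et al. (2022). Their Theorem 1 is part (a) of our Theorem 1 for one uninformative round, capacity rules, and one position per hospital. They allow either side to propose interviews. They also anticipate hoarding in markets with both short interviews and fly-outs, which our model covers. Their analytical results on the size of the match assume common preferences, whereas our bounds hold for all preferences.

Lee and Schwarz (2017) study how overlap among interview sets affects employment. Kadam (2015) shows, in a strategic model, that larger capacities may reduce the number of matches. Allman and Ashlagi (2023) prove performance guarantees for stable interview matching in large random markets, with hospital capacities proportional to positions as in our Section 5.

Our tools for Theorem 1 are classical. The fixed-point approach to stability is due to Adachi (2000), Fleiner (2003), and Hatfield and Milgrom (2005). Azevedo and Leshno (2016) develop the description of stable matchings by cutoffs. For a single round, the effects of entry, longer or shorter lists, and expanded choice rules are known from Gale and Sotomayor (1985), Crawford (1991), Ashlagi and Klijn (2012), and Chambers and Yenmez (2017). The obstacle to iterating these results is that the interview matchings before and after a change are not nested. We overcome it by tracking truncations, which are nested.

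### 1.2 Motivating Example

Consider $3n+1$ doctors and $3n+1$ hospitals, each hospital with one position. Acceptable partners are listed from best to worst, for $i=1,\dots,n$. The entry $v_{n+1}$ is omitted.

| Doctor | List | Hospital | List |
|---|---|---|---|
| $s_0$ | $g_0,\ h_1,\ v_1$ | $g_0$ | $s_0$ |
| $s_i$ | $v_i,\ g_i,\ v_{i+1}$ | $g_i$ | $s_i,\ u_i$ |
| $u_i$ | $g_i$ | $v_i$ | $d_i,\ s_{i-1},\ s_i$ |
| $d_i$ | $h_i,\ v_i$ | $h_i$ | $d_i$ (then $s_0$ if $i=1$) |

Suppose everyone can take part in two interviews and hospitals send the invitations. Doctor $s_0$ receives three and declines $v_1$. Then $v_1$ invites $s_1$, who declines $v_2$, and so on. Each $s_i$ ends up interviewing with $v_i$. In the final match every doctor gets her first choice.

Now let $s_0$ accept three invitations. Nobody declines anything, so $v_i$ never invites $s_i$. In the final match, $s_i$ takes $g_i$ from $u_i$, and $v_i$ stays vacant. Three things happen.

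1. No matched doctor gains.
2. The hospitals that lose are those left vacant.
3. One extra interview destroys $n$ of the $3n+1$ matches.

The first two are instances of Theorem 1. Theorem 3 shows that the limiting fraction $1/3$ is the largest possible at these capacities.

## 2 The Model

There are finite sets $D$ of **doctors** and $H$ of **hospitals**. Each agent $i$ has a strict ranking $\succ_i$ of the other side. Hospital $h$ has $q_h\ge1$ **positions**. For $X\subseteq D\times H$, let $X(i)$ be the set of $i$'s partners in $X$. An **upper set** for $i$ is a set of partners that contains everyone she prefers to one of its members.

There are $T\ge2$ rounds. The first $T-1$ are interview rounds and the last is the match. Fix sets of **compatible pairs**
$$D\times H\supseteq G_1\supseteq\dots\supseteq G_T.$$
The pairs in $G_1$ are mutually acceptable at the outset. A pair in $G_t\setminus G_{t+1}$ discovers that it is incompatible if it meets in round $t$. Both members of a pair in $G_T$ prefer each other to having no partner. Interviews are **uninformative** if $G_1=G_T$.

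A **cutoff rule** for $i$ assigns to each set $X$ of partners a set $O_i(X)$, consisting of the partners she is open to when $X$ is available. It must satisfy three conditions.

- **(R1)** $O_i(X)$ is an upper set.
- **(R2)** If $X\subseteq Y$, then $O_i(Y)\subseteq O_i(X)$.
- **(R3)** $x\in O_i(X)$ if and only if $x\in O_i(\{y\in X:y\succ_i x\})$.

From $X$ she **chooses** $X\cap O_i(X)$.

To give examples, let $j(x,X)$ be the number of members of $X$ that $i$ prefers to $x$.

- Under the rule with **capacity** $c$, she is open to $x$ when $j(x,X)<c$.
- Under a time budget, she is open to $x$ when the members of $X$ that she prefers to $x$ do not exhaust the budget. Interviews may differ in length.
- Suppose she has positive utilities $u$, pays $c$ per interview, and believes that each interview yields an offer independently with probability $p$. Comparing marginal benefit with cost, she is open to $x$ when $p(1-p)^{j(x,X)}u(x)\ge c$. This is the equal-probability case of the portfolio problem of Chade and Smith (2006).

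Given a rule for each agent and a set $X$ of pairs, write
$$O_D(X)=\{(d,h):h\in O_d(X(d))\},\qquad O_H(X)=\{(d,h):d\in O_h(X(h))\}.$$
Let $F$ be a set of available pairs. A set $\nu\subseteq F$ is **stable in $F$** if everyone keeps all her partners and no pair in $F\setminus\nu$ is open to each other. Equivalently,
$$\nu=F\cap O_D(\nu)\cap O_H(\nu).\tag{1}$$

A stable $\nu^*$ is **doctor-optimal** if, for every stable $\nu$, each doctor $d$ chooses $\nu^*(d)$ from $\nu^*(d)\cup\nu(d)$. The **hospital-optimal** stable matching is defined symmetrically. Each is unique by its definition, and the proof of Lemma 1 shows that each exists. For capacity rules, and more generally for substitutable and consistent choice functions (defined in Section 4), DA produces the optimal stable matching for the proposing side (Roth, 1984; Fleiner, 2003).

The process runs as follows. Each round $t$ has a fixed proposing side, and each agent $i$ has a cutoff rule $O_i^t$ for that round. Let $\nu_0=D\times H$. In round $t$, the available pairs are $F_t=\nu_{t-1}\cap G_t$, and $\nu_t$ is the proposing side's optimal stable matching in $F_t$. In round $T$, doctors use capacity $1$ and hospital $h$ uses capacity $q_h$. The **final matching** is $\mu=\nu_T$.

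A pair $(d,h)\in G_T$ **blocks** $\mu$ if $d$ prefers $h$ to her assignment, and $h$ has a vacancy or prefers $d$ to one of its hires. We call $\mu$ **stable** if no pair in $G_T$ blocks it.

Doctor $d$ **turns down** $h$ in round $t$ if $(d,h)$ lies in $F_t\cap O^t_H(\nu_t)$ but not in $O^t_D(\nu_t)$. By (R1), she then prefers all her round-$t$ interviews to $h$.

The model of Manjunath and Morrill has $T=2$, $q_h=1$ for all $h$, uninformative interviews, and capacity rules. Hospitals propose in the first round and doctors in the second. We call this the **baseline process**.

## 3 Welfare Impact of a Hoarding Shift

A **hoarding shift** replaces the interview rules $O$ by cutoff rules $O'$ such that
$$O^t_d(X)\subseteq O'^{\,t}_d(X)\quad\text{and}\quad O'^{\,t}_h(Y)\subseteq O^t_h(Y)\tag{2}$$
for all $t<T$ and all $d,h,X,Y$. Thus doctors become weakly more willing to interview, and hospitals weakly less. Higher capacities or lower costs for doctors are examples. Everything else is held fixed, and primes mark outcomes after the shift.

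We say that $d$ **opens up to $h$** if, in every interview round, she replaces $O^t_d(X)$ by $O^t_d(X)\cup\{h':h'\succeq_d h\}$. The new rules satisfy (R1)–(R3), so this is a hoarding shift in which only $d$ changes.

**Theorem 1.** *Suppose all agents use cutoff rules. Let $\mu$ and $\mu'$ be the final matchings before and after a hoarding shift.*

*(a) Suppose $\mu'$ assigns $d$ to a hospital $h$ that she prefers to her assignment under $\mu$. Then $d$ is unmatched under $\mu$, the pair $(d,h)$ blocks $\mu$, and $d$ turned down $h$ in an interview round before the shift.*

*(b) Such a doctor obtains $h$ or a better hospital if, starting from the original rules, she alone opens up to $h$.*

*(c) If $d\in\mu(h)\setminus\mu'(h)$, then $h$ prefers every doctor in $\mu'(h)$ to $d$.*

In words, a shift gives a doctor nothing that she could not have secured on her own, and a hospital never replaces a hire with a worse one. The following consequences are immediate.

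**Corollary 1.** *Suppose all agents use cutoff rules.*

1. *If $\mu$ is stable, no doctor gains from any hoarding shift.*
2. *A doctor gains from some hoarding shift if and only if she gains by opening up to some hospital.*
3. *A hospital with responsive preferences that fills at least as many positions after a hoarding shift is weakly better off.*

The proof of Theorem 1 rests on three lemmas. To state them, record the pairs to which each side has been open in every round so far. Let $A_0=B_0=D\times H$ and
$$A_t=A_{t-1}\cap O_D^t(\nu_t),\qquad B_t=B_{t-1}\cap O_H^t(\nu_t).$$
By (R1), each $A_t(d)$ and each $B_t(h)$ is an upper set, that is, a truncated list. By (1) and induction,
$$F_t=A_{t-1}\cap B_{t-1}\cap G_t,\qquad \nu_t=A_t\cap B_t\cap G_t.\tag{3}$$

Order pairs of subsets of $D\times H$ by setting $(A,B)\le(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$. This gives a finite lattice. Define
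$$\Phi_t(A,B)=\big(A_{t-1}\cap O^t_D(B\cap G_t),\ \ B_{t-1}\cap O^t_H(A\cap G_t)\big).$$
By (R2), $\Phi_t$ is monotone.

We use the theorem of Tarski (1955) in the following form. A monotone map $\Phi$ on a finite lattice has a least and a greatest fixed point. The least lies below every $z$ with $\Phi(z)\le z$, and the greatest lies above every $z$ with $z\le\Phi(z)$. Consequently, if $\Phi\le\Phi'$ pointwise and both are monotone, then their least fixed points are ordered in the same way, and so are their greatest.

**Lemma 1.** *The pair $(A_t,B_t)$ is the least fixed point of $\Phi_t$ if doctors propose in round $t$, and the greatest if hospitals do.*

*Proof.* Drop the index $t$, and write $\bar A=A_{t-1}$ and $\bar B=B_{t-1}$. Condition (R3) gives the following fact.

> $(*)$ Let $\nu=A\cap B\cap G$, and suppose $A$ contains $(d,h')$ for every $h'\succ_d h$. Then $(d,h)\in O_D(\nu)$ if and only if $(d,h)\in O_D(B\cap G)$.

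Indeed, $\nu$ and $B\cap G$ give $d$ the same partners above $h$.

First, let $\nu$ be stable in $F$, and put $A=\bar A\cap O_D(\nu)$ and $B=\bar B\cap O_H(\nu)$. By (1), $\nu=A\cap B\cap G$. Since $\nu\subseteq B\cap G$, (R2) gives $\bar A\cap O_D(B\cap G)\subseteq A$. Each $A(d)$ is an upper set, so $(*)$ gives the reverse inclusion. The same argument applies to hospitals. Hence $(A,B)$ is a fixed point.

Next, let $(A,B)$ be a fixed point and put $\nu=A\cap B\cap G$. By (R2), $A\subseteq\bar A\cap O_D(\nu)$. Suppose the inclusion is strict for doctor $d$, and let $h$ be her best hospital in the difference. Her partners in $\bar A\cap O_D(\nu)$ form an upper set, so $A$ contains $(d,h')$ for every $h'\succ_d h$. By $(*)$, we get $(d,h)\in\bar A\cap O_D(B\cap G)=A$, a contradiction. Thus $A=\bar A\cap O_D(\nu)$, and likewise $B=\bar B\cap O_H(\nu)$. So $\nu$ satisfies (1). The two constructions are therefore inverse bijections between stable matchings and fixed points.

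Finally, let $\nu^*$ correspond to the least fixed point $(A^*,B^*)$, and let $\nu$ be any stable matching. Put $X=\nu^*\cup\nu$. The second coordinate of every fixed point is contained in $B^*$, so $\nu^*\subseteq X\subseteq \bar A\cap B^*\cap G$. By (R2),
$$A^*=\bar A\cap O_D(B^*\cap G)\subseteq\bar A\cap O_D(X)\subseteq\bar A\cap O_D(\nu^*)=A^*.$$
The doctors' choice from $X$ is therefore $X\cap A^*=\nu^*$. So $\nu^*$ is doctor-optimal. The argument for hospitals is symmetric. ∎

In $\Phi_t$, the doctors' earlier truncations $A_{t-1}$ appear only in the first coordinate, and the hospitals' only in the second. This is what lets a comparison pass from one round to the next.

**Lemma 2.** *If $(A_{t-1},B_{t-1})\le(A'_{t-1},B'_{t-1})$ and the round-$t$ rules satisfy (2), then $(A_t,B_t)\le(A'_t,B'_t)$. In particular, after a hoarding shift, $A_t\subseteq A'_t$ and $B'_t\subseteq B_t$ for every $t\le T$.*

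*Proof.* The hypotheses give $\Phi_t\le\Phi'_t$ pointwise. The first claim follows from Lemma 1 and Tarski's theorem. The second follows by induction, since the rules of round $T$ are unchanged. ∎

The last lemma says that opening up has no effect on a doctor who was open anyway.

**Lemma 3.** *If $(d,h)\in A_{T-1}$, then no $(A_t,B_t)$ changes when $d$ opens up to $h$.*

*Proof.* Suppose nothing changes before round $t<T$. Let $\Phi_t^+\ge\Phi_t$ be the map after $d$ opens up, and let $Q=\{(d,h'):h'\succeq_d h\}$. For every $B\subseteq B_t$, Lemma 1 and (R2) give
$$Q\subseteq A_t\subseteq O_D^t(B_t\cap G_t)\subseteq O_D^t(B\cap G_t).$$
So $\Phi_t^+$ and $\Phi_t$ agree at every point weakly above $z=(A_t,B_t)$.

Let $z^+$ be the selected fixed point of $\Phi_t^+$. By Tarski's theorem, $z^+\ge z$. Hence both $z$ and $z^+$ are fixed points of both maps. If doctors propose, minimality of $z^+$ gives $z^+\le z$. If hospitals propose, maximality of $z$ does. Thus $z^+=z$.

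By induction no interview round changes, and so neither does round $T$. ∎

*Proof of Theorem 1.* (a) By (3) and Lemma 2,
$$(d,h)\in B'_T\cap G_T\subseteq B_T\cap G_T.$$
Since $(d,h)\notin\mu$, it follows that $(d,h)\notin A_T$. If $d$ were matched under $\mu$, the upper set $A_T(d)$ would contain her hospital and hence $h$. So she is unmatched.

Since $(d,h)\in B_T\subseteq O^T_H(\mu)$, hospital $h$ has fewer than $q_h$ hires that it prefers to $d$. Thus $(d,h)$ blocks $\mu$.

Let $t$ be the first round with $(d,h)\notin A_t$. Then $(d,h)$ lies in $F_t$ and in $B_t\subseteq O^t_H(\nu_t)$, but not in $O^t_D(\nu_t)$. So $d$ turns down $h$ in round $t$. In round $T$, an unmatched doctor is open to every hospital, so $t<T$.

(b) Let $d$ open up to $h$ under both the original rules and the shifted rules. The two resulting profiles still satisfy (2). Mark the outcomes of the first with $+$. Since $(d,h)\in A'_{T-1}$, Lemma 3 shows that the second still yields $(A'_T,B'_T)$. By Lemma 2, $(d,h)\in B'_T\subseteq B^+_T$. Also $(d,h)\in A^+_{T-1}\cap G_T$.

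If $\mu^+$ gives $d$ no hospital better than $h$, then she is open to $h$ in round $T$. In that case $(d,h)\in A^+_T$, and (3) gives $(d,h)\in\mu^+$.

(c) Here $(d,h)\in A_T\cap G_T\subseteq A'_T\cap G_T$. Since $(d,h)\notin\mu'$, we have $d\notin B'_T(h)$. The claim follows because $B'_T(h)$ is an upper set containing $\mu'(h)$. ∎

Appendix A shows that, with one round in which hospitals send the invitations, parts (a) and (c) also survive a limited increase in hospitals' capacities.

## 4 Interview Rules That Ensure the Comparison

We now ask whether cutoff rules can be replaced by a larger class. Fix an agent $i$ with a ranking $\succ_i$ of a finite set $Z$ of acceptable partners. Suppose she selects interviews by a choice function $C$, where $C(X)\subseteq X$ for each $X\subseteq Z$.

- $C$ is **substitutable** if $x\in C(X)$ and $x\in Y\subseteq X$ imply $x\in C(Y)$.
- $C$ is **consistent** if $C(X)\subseteq Y\subseteq X$ implies $C(Y)=C(X)$.
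- $C$ **skips** if there are $X$, $x\in C(X)$, and $y\in X\setminus C(X)$ with $y\succ_i x$.

An agent skips when she gives up a better partner to make room for a safety option. She also skips when she selects by a preliminary ranking that excludes someone she would ultimately prefer to a selected partner.

**Theorem 2.** *Let $C$ be substitutable and consistent, with $C(\{z\})=\{z\}$ for all $z\in Z$.*

*(a) If $C$ never skips, then it is the choice function of a cutoff rule.*

*(b) If $C$ skips, consider the baseline process with $i$ selecting interviews by $C$. There is a market, in which $i$'s compatible partners lie in $Z$, where raising another agent's capacity from one to two violates a conclusion of Theorem 1. That agent is a doctor. The violated conclusion is (a) if $i$ is a doctor and (c) if $i$ is a hospital.*

*Proof.* (a) Put $O(X)=\{x:x\in C(X\cup\{x\})\}$. Then $C(X)=X\cap O(X)$, and substitutability gives (R2).

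For (R3), let $X^+=\{y\in X:y\succ_i x\}$. If $x\in O(X)$, then $x\in O(X^+)$ by (R2). If $x\notin O(X)$, then $C(X\cup\{x\})\subseteq X^+$ because $C$ never skips. Consistency gives $C(X^+\cup\{x\})=C(X\cup\{x\})$, so $x\notin O(X^+)$.

For (R1), let $y\succ_i x$ and $y\notin O(X)$. By substitutability, $y$ is not chosen from $X\cup\{x,y\}$. Since $C$ never skips, neither is $x$. By consistency, $x\notin C(X\cup\{x\})$.

(b) Let $X,x,y$ exhibit a skip. List $X$ with $y$ first and $x$ second. Let $Y$ be the longest initial part of the list from which $y$ is chosen, and let $z$ be the next element. Then
$$y\in C(Y),\qquad y\notin C(Y\cup\{z\}),\qquad x\in C(Y\cup\{z\}),$$
where the last claim uses substitutability. Possibly $z=x$.

Let $i$'s compatible partners be $Y\cup\{z\}$. A **private partner** of an agent is an additional agent compatible with nobody else. Agent $y$ is compatible only with $i$, and so is $x$ if $x\ne z$. Each member of $Y\setminus\{x,y\}$ has capacity two and ranks a private partner above $i$. Unspecified capacities equal one.

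Suppose $i$ is a hospital. Doctor $z$ has capacity one and ranks an additional hospital $g$ above $i$. If $z\ne x$, then $g$ is her private partner. If $z=x$, then $g$ has capacity two and ranks a private doctor above $z$.

Initially $z$ declines $i$, so $i$ interviews $C(Y)$. When $z$'s capacity rises to two, $i$ interviews $C(Y\cup\{z\})$. All members of $Y\cup\{z\}$ other than $x$ and $y$ match with their private partners. So $i$ hires $y$ before the change and $x$ after it. This violates Theorem 1(c).

Suppose $i$ is a doctor. Add a doctor $e$ with capacity one who ranks a private hospital above $z$. If $z=x$, then $z$ has capacity one and the list $e,i$. Otherwise $z$ has capacity two and lists a private doctor, then $e$, then $i$.

Initially $e$ declines $z$, which then invites $i$. So $i$ interviews with $C(Y\cup\{z\})$. When $e$'s capacity rises to two, $z$ does not invite $i$, who interviews with $C(Y)$. All members of $Y\cup\{z\}$ other than $x$ and $y$ hire their private doctors. So $i$ moves from $x$ to $y$. This violates Theorem 1(a). ∎

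## 5 Gains and Losses under Homogeneous Capacities

In this section there is one round of uninformative interviews, and everyone uses a capacity rule. Fix positive integers $l$ and $k$. Hospital $h$ has interview capacity $lq_h$ throughout. Doctor $d$'s capacity rises from $k$ to $\kappa'_d\ge k$. Let $\nu$ and $\nu'$ be the interview matchings, and let $m=|\mu|$ and $m'=|\mu'|$.

For an integer $k'\ge k$, define
$$\lambda(l,k,k')=\begin{cases}k'-k&\text{if }l=1,\\[6pt]\min\left\{\dfrac{k'-1}{l},\ \dfrac{(k'-k+1)(k'+l-2)}{k'}\right\}&\text{if }l\ge2.\end{cases}$$
When $k\le l$, this equals $(k'-1)/l$.

### 5.1 Bounds for All Preferences

**Theorem 3.** *In the setting of this section, the following hold for all preferences and either proposing side in each round.*

*(a) At most $(l-1)m/k$ doctors gain.*

*(b) For every integer $k'\ge k$,*
$$m\le\big(1+\lambda(l,k,k')\big)\,m'+\sum_{d\in D}\max\{0,\kappa'_d-k'\}.$$

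The last sum is zero when all capacities rise to $k'$. It equals one when a single doctor's capacity rises by one and we take $k'=k$.

*Proof.* Call an interview **new** if it lies in $\nu'\setminus\nu$, and **dropped** if it lies in $\nu\setminus\nu'$. By (3) and Lemma 2, a new interview lies outside $A_1$, and a dropped one lies outside $B'_1$. This gives the first two facts below. The third is stability in the final round.

- **(F1)** A doctor with a new interview has exactly $k$ interviews in $\nu$.
- **(F2)** A hospital with a dropped interview has exactly $lq_h$ interviews in $\nu'$. Hence no hospital's number of interviews falls, and $|\nu'|\ge|\nu|$.
- **(F3)** Both before and after the change, an unmatched doctor interviews only with hospitals that fill all their positions.

A hospital that fills its positions has at most $(l-1)q_h$ interviews with doctors it does not hire. By (F3), unmatched doctors therefore hold at most $(l-1)m$ interviews in total before the change, and at most $(l-1)m'$ after it.

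(a) By Theorem 1(a), a doctor who gains was unmatched and turned down a hospital. So she held $k$ interviews. There are at most $(l-1)m/k$ such doctors.

(b) Put $r=k'-k$, $\varepsilon_d=\max\{0,\kappa'_d-k'\}$, and $\varepsilon=\sum_d\varepsilon_d$. Let $S$ be the set of doctors matched under $\mu'$, and let $U=D\setminus S$. We bound $m-m'$ in two ways.

*Counting vacated positions.* Suppose $|\mu'(h)|<|\mu(h)|$, and take $d\in\mu(h)\setminus\mu'(h)$. As in the proof of Theorem 1(c), $(d,h)\notin B'_2$. Since $h$ has a vacancy under $\mu'$, we have $B'_2(h)=B'_1(h)$. So $d\notin B'_1(h)$, and $h$ has $lq_h$ interviews in $\nu'$.

By (F3), all these interviews are with doctors in $S$. The number that do not lead to a hire is
$$lq_h-|\mu'(h)|\ \ge\ l\big(|\mu(h)|-|\mu'(h)|\big).$$
The doctors in $S$ have at most $(k'-1)m'+\varepsilon$ interviews that do not lead to a hire. Summing over such hospitals $h$ gives
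$$l(m-m')\le(k'-1)m'+\varepsilon.\tag{4}$$

*Counting displaced doctors.* Let $L\subseteq U$ consist of the doctors matched under $\mu$ but not under $\mu'$. Then $m-m'\le|L|$.

Let $L_0\subseteq L$ consist of those who still interview with their former hospital. By (F3), that hospital fills its positions under $\mu'$. It had at most $q_h$ hires under $\mu$, so $|L_0|\le m'$. If $l=1$, the doctors in $U$ have no interviews in $\nu'$, so $L_0$ is empty.

Write $x_d=|\nu(d)|$, $x'_d=|\nu'(d)|$, and $\rho=(r+1)/k'\le1$. Give each $d\in U$ the weight
$$w_d=(x_d-x'_d)+\rho x'_d+\varepsilon_d.$$
If $d$ has a new interview, then $x_d=k$ and $x'_d\le k'+\varepsilon_d$, so
$$w_d\ge k-(1-\rho)k'=1.$$
Otherwise $\nu'(d)\subseteq\nu(d)$, so $w_d\ge0$. In this case $w_d\ge1$ if she has a dropped interview, and $w_d\ge\rho$ if $x'_d\ge1$. Thus the weights are at least $1$ on $L\setminus L_0$, at least $\rho$ on $L_0$, and nonnegative elsewhere. It follows that
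$$|L|-(1-\rho)|L_0|\le\sum_{d\in U}w_d.$$

By (F2) and then (F1),
$$\sum_{d\in U}(x_d-x'_d)\le\sum_{d\in S}(x'_d-x_d)\le rm'+\sum_{d\in S}\varepsilon_d.$$
Since $\sum_{d\in U}x'_d\le(l-1)m'$, we obtain
$$m-m'\le rm'+\rho(l-1)m'+(1-\rho)|L_0|+\varepsilon.$$
For $l=1$, the right side is $rm'+\varepsilon$. For $l\ge2$, it is at most
$$\big(r+1+\rho(l-2)\big)m'+\varepsilon=\frac{(r+1)(k'+l-2)}{k'}\,m'+\varepsilon.$$
Together with (4), this proves (b). ∎

### 5.2 Markets That Approach the Bounds

The constants in Theorem 3 cannot be improved, even for the baseline process.

**Theorem 4.** *Fix positive integers $l$ and $k\le k'$, and consider the baseline process with incomplete lists allowed.*

*(a) If $k'>k$, there is a market with $m>0$ in which raising every doctor's capacity from $k$ to $k'$ benefits exactly $(l-1)m/k$ doctors.*

*(b) Let $0<\lambda_0<\lambda(l,k,k')$. There is a sequence of markets with $m'\to\infty$ and $m/m'\to1+\lambda_0$. In each, $\mu$ is stable and gives every matched doctor her first choice. If $k'>k$, every doctor's capacity rises to $k'$. If $k'=k$, one doctor's capacity rises to $k+1$ and the others stay at $k$.*

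*Proof.* (a) Take $k$ hospitals, each ranking a private doctor first. Add $l-1$ doctors who are compatible with all $k$ hospitals, and give each of them a private hospital that she ranks last. At capacity $k$, these doctors decline their private hospitals and remain unmatched, so $m=k$. At capacity $k'$, all $l-1$ match with their private hospitals.

(b) We call compatible pairs *edges* and label each edge *kept*, *new*, or *dropped*. We will arrange that $\nu$ consists of the kept and dropped edges, and $\nu'$ of the kept and new edges.

*Step 1: Sizes.* Put $r=k'-k$ and let $n$ be large. Choose integers $a,b,c$ as follows.

| Range | $b$ | $c$ | $a$ |
|---|---|---|---|
| $\lambda_0\le r$ | $0$ | $0$ | $\lfloor\lambda_0n\rfloor$ |
| $r<\lambda_0\le r+1$ | $\lfloor(\lambda_0-r)n\rfloor$ | $0$ | $rn$ |
| $r+1<\lambda_0$ | $n$ | $\lfloor(\frac{\lambda_0}{r+1}-1)n\rfloor$ | $r(n+c)$ |

Let $N=a+b+c$. In every case,
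$$N\le\lambda_0n,\qquad N/n\to\lambda_0,\qquad b\le n,\qquad a\le r(n+c).$$
Also $l\lambda_0<k'-1$, because $\lambda\le(k'-1)/l$ for every $l$.

If $b>0$, then $\lambda>r$, which forces $l\ge2$ and $k\ge2$.

If $c>0$, then $b=n$ and $r+1<\lambda_0<(r+1)(k'+l-2)/k'$. Hence $l\ge3$, and $k'c\le(l-2-\eta)n$ for some $\eta>0$ independent of $n$. Moreover $l(r+1)<k'-1$, which gives $k\ge3$ and $(r+1)c<n$.

*Step 2: The cascade.* Create doctors $s_0,\dots,s_n$ and hospitals $g_0,\dots,g_n$, with kept edges $(s_i,g_i)$. Create doctors $u_1,\dots,u_b$, with kept edges $(u_i,g_i)$. Create further doctors $e_1,\dots,e_c$ and $f_1,\dots,f_a$, and a set of $N$ hospitals
$$V=\{v_1,\dots,v_b,\ w_1,\dots,w_c,\ y_1,\dots,y_a\}.$$

A **relay** $[d,h,d']$ consists of a new edge $(d,h)$ and a dropped edge $(d',h)$. Its role is that $h$ invites $d'$ when $d$ declines.

For bookkeeping, give one token to $s_0$, and $r$ tokens to each of $s_1,\dots,s_n,e_1,\dots,e_c$. A relay $[d,h,d']$ moves one token from $d$ to $d'$. Add the following relays in order.

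1. For $i=1,\dots,b$, add $[s_{i-1},v_i,s_i]$.
2. For $j=1,\dots,c$, first add $[s,w_j,e_j]$, where $s$ is the doctor who received the token in the preceding relay. Then add $[e_j,g_{i+1},s_i]$ for each $i$ with $(j-1)(r+1)<i\le j(r+1)$.
3. For $j=1,\dots,a$, add $[s,y_j,f_j]$, where $s$ is any of $s_1,\dots,s_n$ who holds a token.

The hospitals $g_{i+1}$ in stage 2 exist because $(r+1)c<n$. After stage 2, no $e_j$ has a token, so $s_1,\dots,s_n$ together hold at least $r(n+c)\ge a$. Thus nobody ever sends a token that she does not have. Each hospital is in at most one relay, and no edge is created twice.

*Step 3: The remaining edges.* For $d$ among the $s_i$ and $e_j$, let $r_d$ be her initial number of tokens and $p_d$ her number of dropped edges. We add kept and new edges to meet two targets.

- Each such $d$ has exactly $k-p_d$ kept edges and $r_d+p_d$ new edges.
- Each hospital has at most $l$ edges that are kept or new, with equality if it is in a relay.

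No target has been exceeded so far. For new edges this follows from the token count. Each $s_i$ has one kept edge, and $p_{s_i}$ is at most $0$, $1$, or $2$ according as $b=0$, $b>0=c$, or $c>0$. In these three cases, each $g_i$ has at most $1$, $2$, or $3$ edges that are kept or new. Step 1 shows that $k$ and $l$ are large enough in each case.

First give each hospital in $V$ another $l-1$ edges to $s_1,\dots,s_n$, one at a time. Each edge fills an unused kept or new slot of the doctor and takes that label. Apart from the edges $(s_i,g_i)$, these doctors have $(k'-1)n$ slots in total. At every moment, at least
$$(k'-1)n-lN\ge(k'-1-l\lambda_0)n$$
slots are unused. Each doctor has at most $k'$ slots, and each hospital has at most $l+1$ neighbors. So, for large $n$, we can always use a doctor who is not yet adjacent to the hospital.

In the same way, give each $e_j$ her $k-1$ kept edges to $g_1,\dots,g_n$. This is possible for large $n$ because these hospitals always have at least $(l-2)n-k'c\ge\eta n$ unused slots. Each $e_j$ already has her $r+1$ new edges.

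Finally, fill every remaining slot of $s_0,\dots,s_n$ with an edge to a private hospital. If $g_i$ is in a relay, fill each of its remaining slots with a kept edge to a private doctor.

*Step 4: Rankings.* Each doctor ranks her kept and dropped edges above her new edges. Her new edges that belong to relays come last, with earlier relays ranked lower. For $1\le i\le b$, doctor $s_i$ ranks $v_i$ first and $g_i$ second. Every other $s_i$ ranks $g_i$ first, and $e_j$ ranks $w_j$ first.

A hospital with a dropped edge ranks it last. Hospital $g_i$ ranks $s_i$ first and $u_i$, if she exists, second. All remaining comparisons are arbitrary.

*Step 5: The outcome after the increase.* Hospitals begin by sending invitations along all kept and new edges. Doctor $s_0$ receives $k+1$ invitations, and every other doctor receives at most $k'$. Nobody declines, so $\nu'$ consists of the kept and new edges.

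Within $\nu'$, the agents $s_i$ and $g_i$ are each other's first choice. Every edge of $\nu'$ touches some $s_i$ or some $g_i$. Hence $\mu'=\{(s_i,g_i):0\le i\le n\}$ and $m'=n+1$.

*Step 6: The outcome at capacity $k$.* The initial invitations are the same. We show by induction along the sequence of relays that every dropped edge is eventually offered too.

Consider a relay $[d,h,d']$. Suppose it is the $i$th that $d$ sends and that she received $j$ earlier relays. The token count gives $i\le r_d+j$. She receives $k+r_d$ initial invitations and, by induction, at least $j$ more. She therefore eventually declines her $i$ lowest-ranked edges, which include $(d,h)$. Then $h$ invites $d'$, the only doctor left on its list.

So all edges are offered. Each $s_i$ and $e_j$ retains her best $k$, which are her kept and dropped edges. Every other doctor has a single edge, kept or dropped, and retains it. Thus $\nu$ consists of the kept and dropped edges.

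The doctors $s_i,u_i,e_j,f_j$ have distinct first choices, all in $\nu$, and doctor-proposing DA assigns them these choices. Private doctors occur only when $b=n$, and each is rejected by her only hospital $g_i$ in favor of $u_i$. Hence $\mu$ is stable and $m=n+1+N$. It follows that $m/m'\to1+\lambda_0$. ∎

Manjunath and Morrill recommend equal capacities on the two sides. For that starting point, Theorems 3 and 4 take a simple form.

**Corollary 2.** *Consider the baseline process with every capacity initially equal to $l$.*

1. *If every doctor's capacity rises to $k'>l$, then $m'\ge\dfrac{l}{l+k'-1}\,m$.*
2. *If one doctor's capacity rises by one, then $m'\ge\dfrac{l}{2l-1}\,(m-1)$.*

*Neither coefficient can be increased.*

## 6 Conclusion

Under cutoff rules, greater willingness to interview lengthens doctors' effective lists and shortens hospitals' lists in every round. This is why no previously matched doctor gains and no hospital replaces a hire with a worse one. Theorem 2 shows that, within the class of rules considered there, these conclusions cannot both be guaranteed once an agent skips a better partner.

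The size of the change in capacities is a poor guide to the worst-case harm. One declined invitation can start a chain that supplies many doctors with the interviews on which their matches depend. If that invitation is accepted, the chain never starts. We have determined the largest possible loss for one uninformative round with homogeneous initial capacities. Sharp constants for several rounds, and the likelihood of long chains in random markets, remain open.

## Appendix A: Hospitals That Add Interviews

A hoarding shift does not allow hospitals' capacities to rise. Here we relax that restriction.

Let $T=2$, and suppose hospitals propose in the interview round. All agents use capacity rules, with interview capacities $\iota_h$ and $\kappa_d$. Each hospital goes down its list until it fills its interview slots or runs out of compatible doctors. The invitations sent are therefore exactly the pairs in $B_1\cap G_1$.

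Let doctors' capacities rise to $\kappa'_d\ge\kappa_d$. Call a declined invitation $(d,h)$ **revived** if $h$ is among the $\kappa'_d$ best hospitals that originally invited $d$. Let $n_h$ be the number of $h$'s revived invitations.

**Proposition 1.** *In this setting, parts (a) and (c) of Theorem 1 hold whenever the hospitals' new capacities satisfy $\iota'_h\le\iota_h+n_h$ for all $h$.*

So no matched doctor gains even if every hospital adds a slot for each of its invitations that would now be accepted.

*Proof.* Put $\hat A=O'^{\,1}_D(B_1\cap G_1)$. By Lemma 1, $A_1=O^1_D(B_1\cap G_1)\subseteq\hat A$. The set $\hat A\cap G_1$ therefore contains all original interviews. By definition, it also contains all revived invitations.

Suppose $(d,h)\notin B_1$. Then $h$ originally had $\iota_h$ interviews, and it prefers every doctor it invited to $d$. So $\hat A\cap G_1$ gives $h$ at least $\iota_h+n_h\ge\iota'_h$ partners better than $d$. This shows that $O'^{\,1}_H(\hat A\cap G_1)\subseteq B_1$. Hence
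$$(A_1,B_1)\le(\hat A,B_1)\le\Phi'_1(\hat A,B_1).$$

Since hospitals propose, $(A'_1,B'_1)$ is the greatest fixed point of $\Phi'_1$. Tarski's theorem gives $(A_1,B_1)\le(A'_1,B'_1)$, and Lemma 2 then gives $(A_2,B_2)\le(A'_2,B'_2)$. This inequality is the only consequence of the shift used in the proofs of parts (a) and (c). ∎
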